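# Tracking k centers of streaming lines and convex sets

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

Suppose that $k$ moving objects are observed through a stream of lines, such as camera rays. We wish to maintain $k$ centers online so that each arriving line is close to one of them and the centers move little. When the observations are arbitrary convex sets, Bubeck, Rabani and Sellke proved that the competitive ratio is unbounded, already for two centers in the plane.

We prove that an arbitrarily small expansion of the sets removes this barrier. Given a stream of convex sets $K$ of dimension at most $\Delta$ in any normed space, our deterministic online algorithm always has a center in $K+\varepsilon(K-K)$. It moves at most $C(k,\Delta,\varepsilon)$ times as much as any offline solution that has a center in $K$ itself.

Lines and flats equal their expansions, so they are tracked exactly, with a ratio independent of the ambient dimension. We also obtain an online $(1+\varepsilon)$-approximation of the radii for $k$-center of lines in fixed dimension, at a constant-factor cost in movement. Finally, we obtain constant competitive ratios for $k$-means of lines with movement costs, for common M-estimators, and for nonnegative convex polynomial losses of fixed degree and dimension.

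The constants are very large, and we do not bound running time or memory.

## 2 Introduction

A camera that sees a marker knows only a line on which the marker lies. A record with one missing entry is also a line. Marom and Feldman [1] used these observations to motivate $k$-means for lines. They showed how to summarize a stream of lines by a small coreset, from which a $(1+\varepsilon)$-approximate set of $k$ centers can be computed.

Their leading application is the tracking of a quadcopter. The centers in their objective stand still, however, while the markers move. A tracker has to commit to its centers after each observation, and it should be compared with the best *moving* centers in hindsight. Moreover, a noisy observation is a cylinder around a line, or some other convex region.

These two requirements lead to multiserver convex body chasing, which admits no competitive algorithm [3]. The lower bound forces the algorithm to distinguish ever finer details of the sets. We show that it cannot survive a relative tolerance. If the algorithm may enlarge every set by a factor $1+2\varepsilon$ in width, in every direction, then a bounded ratio is possible with the same number of centers. No assumption is made on the sizes, positions or aspect ratios of the sets.

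### 2.1 Preliminaries

- We write $[n]=\{1,\dots,n\}$. Normed spaces are real, and $\mathrm{Ball}(y,r)$ is the closed ball.
- A *flat* is an affine subspace. For a convex set $K$, let $\operatorname{dir}K=\operatorname{span}(K-K)$. The dimension of $K$ is that of $\operatorname{dir}K$. Convex sets may be empty, unbounded or non-closed.
- The *$a$-expansion* of $K$ is $K^a=K+a(K-K)$. It has the same affine hull as $K$ and is monotone in $K$ and $a$. Since $K-K$ is convex and symmetric,
$$(K^a)^b=K^{a+b+2ab}.\tag{1}$$
- If $K$ is finite-dimensional and $a>0$, then $K^a$ contains the closure of $K$, because $K-K$ is a neighborhood of $0$ in $\operatorname{dir}K$.
- *Packing bound.* In a normed space of dimension at most $n$, a ball of radius $a$ contains at most $(1+2a/b)^n$ points with pairwise distances greater than $b$.
- For a unit vector $v$, we fix a linear functional $\varphi_v$ of norm $1$ with $\varphi_v(v)=1$.

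The expansion of a flat is the flat itself. The expansion of a ball, an ellipsoid or a cylinder is its dilation by $1+2a$ about its center or axis. The expansion of a half-space is the whole space, so our results say nothing about half-spaces.

### 2.2 Problem Statement

We let every center live in its own normed space. This includes the usual case, in which all the spaces coincide and all the centers are offered the same set.

**Definition 2.1 (requests and paths).** Let $X_1,\dots,X_k$ be normed spaces and $X=X_1\times\dots\times X_k$. For a *configuration* $x\in X$, put $\|x\|=\max_c\|x_c\|$ and $\|x\|_1=\sum_c\|x_c\|$.

The *request* at time $t$ is a tuple $R_t=(K_{t,1},\dots,K_{t,k})$ of convex sets $K_{t,c}\subseteq X_c$. A configuration $x$ *serves* $R_t$ *through center* $c$ if $x_c\in K_{t,c}$. We identify $R_t$ with the set of configurations that serve it, and write $R_t^a$ for the tuple of expansions.

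A *path* $p$ assigns a configuration to each time in an interval. It serves a set $S$ of times if $p(t)\in R_t$ for all $t\in S$. Its *movement* is $\operatorname{move}(p)=\sum_t\|p(t)-p(t-1)\|_1$. Its *length* is the same sum with $\|\cdot\|$ in place of $\|\cdot\|_1$.

**Definition 2.2 ($(C,\varepsilon)$-tracker).** An online algorithm starts at a given $y\in X$ and chooses its configuration at time $t$ after seeing $R_1,\dots,R_t$. It is a *$(C,\varepsilon)$-tracker* if the following holds for every finite sequence of nonempty requests. It serves every $R_t^\varepsilon$, and its movement is at most $C\cdot\operatorname{move}(p)$ for every path $p$ with $p(0)=y$ that serves every $R_t$.

**Definition 2.3 (tracking with losses).** Let all the $X_c$ coincide. At time $t$ a nonnegative function $f_t$ arrives, and the cost of a path is
$$\operatorname{cost}(p)=\operatorname{move}(p)+\sum_t\min_{c\in[k]}f_t(p_c(t)).$$
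An online algorithm is *$C$-competitive* if its cost is at most $C\cdot\operatorname{cost}(p)$ for every path $p$ with the same start.

Taking $f_t=\operatorname{dist}^2(\ell_t,\cdot)$ for lines $\ell_t$ gives $k$-means for lines with moving centers.

### 2.3 Related Work

Gao, Langberg and Schulman [2] modeled incomplete data by lines and flats. The coresets of [1] concern the static problem.

For one center, tracking is the convex body chasing problem of Friedman and Linial [4]. Lines can be chased with ratio $3$ [5], and convex sets in $\mathbb R^d$ with ratio $O(d)$ [6, 7]. For low-dimensional sets there are ratios independent of the ambient dimension [8, 9].

The closest work for several centers is that of Bubeck, Rabani and Sellke [3]. Their Theorem 2.2 shows that for $k,d\ge2$ no algorithm, even a randomized one, chases convex bodies in $\mathbb R^d$ competitively. Their positive results cover $d=1$ and losses that grow suitably around a single point, such as well-conditioned convex functions. The distance to a line is not of this kind. Coester, Huang and Mitzenmacher [10] study clustering with movement costs for batches of points. We know of no published competitive algorithm for two or more centers and arbitrary lines.

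When all the sets are points, Definition 2.2 is the generalized $k$-server problem [11]. Sitters and Stougie [12] gave a competitive algorithm for $k=2$, and two recent preprints [13, 14] give one for every $k$. Our theorem contains this as the case $\Delta=0$, and our proof does not use these results.

**Other works.** Langberg and Schulman [15] used an affine-invariant expansion of convex sets in Helly-type theorems. Several ingredients of our proof have precedents.

- The principle that many cheap offline solutions yield a simpler one appears in the dichotomy theorems of [16]. Offline solutions are spliced in [17].
- Our nested phases resemble those of layered graph traversal [18].
- Our search is a form of binary search with backtracking [19].
- The sampling in Section 4.4 follows [3, 8], and its derandomization is in the spirit of [20].

## 3 Tracking k centers

**Theorem 3.1.** *For all integers $k\ge1$, $\Delta\ge0$ and every $\varepsilon\in(0,1]$ there is $C=C(k,\Delta,\varepsilon)$ with the following property. For any normed spaces $X_1,\dots,X_k$ and any start, there is a deterministic $(C,\varepsilon)$-tracker for requests whose sets have dimension at most $\Delta$.*

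Taking $\Delta=d$ covers all convex sets in $\mathbb R^d$, and then the statement is false for $\varepsilon=0$ when $k,d\ge2$ [3]. The ratio must be at least doubly exponential in $k$. Indeed, $\Delta=0$ includes weighted $k$-server on uniform metrics, whose deterministic ratio is $\Omega(2^{2^{k-4}})$ [16, Theorem 1.1].

**Corollary 3.2.**

1. *Flats of dimension at most $\Delta$ in any normed space can be tracked exactly by $k$ centers, with a ratio that depends only on $k$ and $\Delta$.*
2. *Suppose that flats $F_t\subseteq\mathbb R^d$ arrive with radii $\rho_t\ge0$. An online algorithm can keep one of $k$ centers within $(1+\varepsilon)\rho_t$ of each $F_t$. Its movement is at most $C(k,d,\varepsilon)$ times that of any path from the same start that keeps a center within $\rho_t$ of each $F_t$.*

**Theorem 3.3.** *Tracking with losses has a deterministic competitive algorithm in each of the following cases.*

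1. *The space is any normed space and $f_t=\psi_t(\operatorname{dist}(F_t,\cdot))$, where $F_t$ is a flat of dimension at most $\Delta$. Each $\psi_t$ is nondecreasing, with $\psi_t(0)=0$ and $\psi_t(\theta u)\le\theta^q\psi_t(u)$ for all $\theta\ge1$, for a fixed $q\ge1$. The ratio depends only on $k,\Delta,q$.*
2. *The space is $\mathbb R^d$. Each $f_t$ is continuous, has convex sublevel sets, and satisfies $f_t(x+x'-x'')\le\Gamma\max\{f_t(x),f_t(x'),f_t(x'')\}$ for a fixed $\Gamma\ge1$. The ratio depends only on $k,d,\Gamma$.*

Case 1 includes $k$-means and $k$-median of arbitrarily weighted lines, the Huber and Tukey losses, and the outlier penalty $\min\{u^2,\tau_t\}$.

Case 2 includes $\|A_tx-b_t\|^q$ with $\Gamma=3^q$, whatever the condition number of $A_t$. It also includes all nonnegative convex polynomials of degree at most $q$, with $\Gamma=6^q$. To see this, apply Chebyshev's extrapolation bound on the segment from $x''$ to $(x+x')/2$.

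**Overview.** We use induction on the dimensions of the sets. Suppose that many cheap offline paths are far from each other. At each time many of them lie in the same convex set, so that set is long in some direction. After a slight expansion we can slide a solution along this direction into a fixed hyperplane, which lowers the dimension. If there are only few such paths, a search that zooms in and out can follow them.

The paths that share a set change over time. Sliding therefore produces a family of paths in which any few requests are served by a common member, rather than a single solution. We run the whole induction against such families.

**Definition 3.4 (rich sets).** A set $P$ of paths is *$s$-rich* on an interval $I$ if every set of at most $s$ times of $I$ is served by some path of $P$. Otherwise there is a *certificate*: a set of at most $s$ times that no path of $P$ serves.

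Richness passes to subintervals. If a union of $B$ sets is $Bs$-rich, then one of them is $s$-rich, since otherwise the union of their certificates would be served by no path.

**Definition 3.5 (routine).** A *routine* is an online procedure that starts at some $y\in X$ and serves the expanded requests one after another. On seeing a request it may instead *halt*, leaving that request unserved and returning to $y$. Its *interval* runs from its first request to the one on which it halts, inclusive. Its *cost* is the distance it travels in the norm $\|\cdot\|$.

When routines are run in sequence, each starts with the request that its predecessor left unserved. A routine may move several times between requests. By the triangle inequality, shortcutting these moves only lowers the cost.

An instance has *rank* at most $n$ if there are integers $\Delta_c\ge0$ with $\sum_c(\Delta_c+1)\le n$ such that every nonempty $K_{t,c}$ has dimension at most $\Delta_c$. In particular $k\le n$. Empty requests are allowed here.

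**Theorem 3.6.** *For every $n\ge0$ and $\varepsilon\in(0,1]$ there is $h$ such that for every $m$ there is $C$ with the following property. For every instance of rank at most $n$, every $y$ and every $r>0$, there is a routine of cost at most $Cr$ that starts at $y$ and serves the $\varepsilon$-expanded requests. If it halts with interval $I$, then no set of at most $m$ paths, each staying in $\mathrm{Ball}(y,r)$ and of length at most $r$, is $h$-rich on $I$.*

It is essential that $h$ does not depend on $m$. For rank $0$ there are no centers, so we take $h=1$ and halt at once. We now assume the theorem for $n-1$ and describe the routine for $n$.

**Constants.** Let $\alpha=\varepsilon/4$, and let $h_0\ge1$ be the value of $h$ for $(n-1,\alpha)$. Put
$$h_1=nh_0(1+65^nh_0),\qquad L=10n(2/\alpha)^n,\qquad \kappa=\frac{\alpha}{10^5L},\qquad B=\lceil h_0(1+8L/\kappa)^n\rceil^n .$$
By Ramsey's theorem, choose $N$ so that every coloring of the pairs of $[N]$ with $n^{h_1}$ colors has a monochromatic set of size $n+3$. For $j=N,\dots,1$ put
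$$\mu_j=\kappa^{N+2-j},\qquad s_j=h_1+\sum_{l>j}(\bar s_l+h_1),\qquad \bar s_j=Bs_j+h_1 .$$
None of these numbers depends on $m$, and we will take $h=s_1$. Given $m$, put
$$m_1=(B+1)m+2^{n+Nm},\qquad m_2=(18^nh_0+1)m_1 .$$

**Reduced requests.** Fix $y$, a radius $\varrho$, a center $c$ and a functional $\varphi$ on $X_c$. The request $R_t[c,\varphi]$ is obtained from $R_t^{2\alpha}$ by changing its $c$-th set to
$$K_{t,c}^{2\alpha}\cap\{x:\varphi(x)=\varphi(y_c)\}$$
if $\varphi$ is nonconstant on $K_{t,c}$, and to $\emptyset$ otherwise. In particular, $R_t[c,0]$ forbids the use of center $c$.

These requests have rank at most $n-1$. If $\Delta_c=0$, this holds after deleting center $c$, which then stays put. Let $\mathrm{RUN}(c,\varphi)$ be the routine of the induction hypothesis for these requests, with expansion $\alpha$, at most $m_2$ paths, start $y$ and radius $4\varrho$. It serves $R_t^\varepsilon$, since $(K^{2\alpha})^\alpha\subseteq K^{4\alpha}$ by (1).

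A convex set $K\subseteq X_c$ is *aligned* with a unit vector $v$ if $\operatorname{dist}(v,\operatorname{dir}K)\le1/16$. We call $v$ *viable* on an interval if some set of at most $m_1$ paths, each staying in $\mathrm{Ball}(y,\varrho)$ and of length at most $\varrho$, is $h_0$-rich there for the following requests: $R_t^\alpha$, with the $c$-th set removed whenever $K_{t,c}$ is not aligned with $v$.

> **Algorithm 1:** SWEEP$(y,\varrho)$
>
> **Input:** A configuration $y$, a radius $\varrho>0$, and the stream.
> **Output:** A routine that satisfies Lemmas 4.1, 4.3 and 4.4.
>
> 1. **for** every $c\in[k]$ **do**
> 2. &emsp; Execute $\mathrm{RUN}(c,0)$, and let $I^c$ be its interval.
> 3. &emsp; $V_c\leftarrow$ a maximal set of unit vectors of $X_c$ that are viable on $I^c$ and have pairwise distances greater than $1/4$.
> 4. &emsp; **for** every $v\in V_c$, execute $\mathrm{RUN}(c,\varphi_v)$.
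> 5. **halt**

**Definition 3.7 (witness).** Consider a call with parameters $(j,y,r)$ and an interval $I$. A *witness at $w\in\mathrm{Ball}(y,2r)$* is a set of at most $m$ paths that stay in $\mathrm{Ball}(w,\kappa r)$ throughout $I$, have total length at most $\mu_jr$ on $I$, and form an $s_j$-rich set on $I$. A witness *of a halted call* is a witness for the interval of that call.

> **Algorithm 2:** TRACK$(j,y,r)$
>
> **Input:** A depth $j\in[N]$, a configuration $y$, a radius $r>0$, and the stream.
> **Output:** A routine that, for $j=1$, never halts with a witness.
>
> 1. If the first request is at distance at least $3r$ from $y$, **halt**. Otherwise serve it by a round trip from $y$.
> 2. Execute SWEEP$(y,Lr)$, and let $I^0$ be its interval. If $j=N$, **halt**.
> 3. $W\leftarrow$ a maximal set of points with pairwise distances greater than $4\kappa r$, at each of which there is a witness for $I^0$.
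> 4. **for** every $w\in W$ **do** the following *search*:
> 5. &emsp; $(y',\rho,\Sigma)\leftarrow(w,6\kappa r,0)$.
> 6. &emsp; **while** $\Sigma+\rho\le100\kappa r$ **do**
> 7. &emsp;&emsp; Move to $y'$, execute TRACK$(j+1,y',\rho)$, and set $\Sigma\leftarrow\Sigma+\rho$.
> 8. &emsp;&emsp; If that call has a witness at some point $w'$, set $(y',\rho)\leftarrow(w',\rho/2)$. Otherwise set $\rho\leftarrow2\rho$.
> 9. **halt**

All choices depend only on requests already seen, so the algorithms are online.

## 4 Proof of Correctness

In Sections 4.1 and 4.2, $O(\cdot)$ hides constants that depend only on $n,\varepsilon,m$.

### 4.1 Sweep

**Lemma 4.1.** *We have $|V_c|\le18^nh_0$. Hence SWEEP$(y,\varrho)$ costs $O(\varrho)$.*

**Proof.** Consider unit vectors with pairwise distances greater than $1/4$ that are aligned with one set $K_{t,c}$. Their nearest points in $\operatorname{dir}K_{t,c}$ have norm at most $17/16$ and pairwise distances greater than $1/8$. By the packing bound there are at most $18^n$ of them.

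Suppose that there are $18^nh_0+1$ viable vectors with pairwise distances greater than $1/4$. Let $Q$ be the union of their sets of paths, so $|Q|\le m_2$. For any $h_0$ times of $I^c$, one of the vectors is aligned with none of the corresponding sets $K_{t,c}$. One of its paths serves the $\alpha$-expansions of those requests without center $c$. Thus $Q$ is $h_0$-rich on $I^c$ for the requests $R_t[c,0]$. This contradicts the halting of $\mathrm{RUN}(c,0)$. □

#### 4.1.1 Sliding into a hyperplane

An arrow is a path together with a long vector along which it can slide.

**Definition 4.2 (arrow).** An *arrow* for $(y,\varrho)$ is a triple $(c,z,g)$, where $c\in[k]$ and

- $z$ is a path in $\mathrm{Ball}(y,\varrho)$ of length at most $\varrho$;
- $g$ is a path in $X_c$ of length at most $\varrho$, with $\|g(t)\|\ge100\varrho/\alpha$ at all times.

The arrow *serves* time $t$ if either $z_e(t)\in K_{t,e}^\alpha$ for some $e\ne c$, or both $z_c(t)\in K_{t,c}^\alpha$ and $g(t)\in K_{t,c}-K_{t,c}$. Richness of a set of arrows is defined as for paths.

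**Lemma 4.3.** *Suppose that SWEEP$(y,\varrho)$ halts with interval $I^0$. Then no set of at most $m_1$ arrows is $h_1$-rich on $I^0$.*

**Proof.** Fix $c$, and consider the given arrows with index $c$. Since $\mathrm{RUN}(c,0)$ halted, their paths $z$ have a certificate $S_c$ of at most $h_0$ times for the requests $R_t[c,0]$. An arrow that serves $S_c$ must therefore have $g(t)\in\operatorname{dir}K_{t,c}$ for some $t\in S_c$.

Take a $1/32$-net of the unit sphere of each space $\operatorname{dir}K_{t,c}$ with $t\in S_c$. Their union $\mathcal N_c$ has at most $65^nh_0$ vectors. Write $\hat g=g/\|g\|$. Any two values of $\hat g$ differ by at most $2\varrho/(100\varrho)<1/32$. Hence every arrow that serves $S_c$ belongs, for some $u\in\mathcal N_c$, to the set $Z_u$ of given arrows with index $c$ and with $\|\hat g(t)-u\|\le1/16$ at all times.

We claim that $Z_u$ is not $h_0$-rich on $I^0$. Suppose that it is. Whenever an arrow of $Z_u$ serves a time through center $c$, the set $K_{t,c}$ is aligned with $u$. So $u$ is viable on $I^c$, and by maximality some $v\in V_c$ has $\|u-v\|\le1/4$.

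Put $\varphi=\varphi_v$. Then $\varphi(\hat g(t))\ge1-\frac14-\frac1{16}>\frac12$ for every arrow of $Z_u$. For such an arrow, define $z'$ by changing only coordinate $c$ of $z$:
$$z'_c(t)=z_c(t)-\varphi(z_c(t)-y_c)\,G(t),\qquad G(t)=\frac{g(t)}{\varphi(g(t))}.$$
We have $\|G(t)\|\le2$ and
$$\|G(t)-G(t')\|\le\frac{3\|g(t)-g(t')\|}{\varphi(g(t))}\le\frac{3\|g(t)-g(t')\|}{50\varrho},$$
so $G$ has length at most $1$. It follows that $z'$ stays in $\mathrm{Ball}(y,3\varrho)$ and has length at most $\varrho+2\varrho+\varrho=4\varrho$.

By construction $\varphi(z'_c(t))=\varphi(y_c)$. Also $z'_c(t)-z_c(t)$ is $g(t)$ times a scalar of absolute value at most $2\varrho/\|g(t)\|\le\alpha$. So if the arrow serves $t$ through center $c$, then $z'_c(t)\in K_{t,c}^{2\alpha}$, and $\varphi$ is nonconstant on $K_{t,c}$ because $\varphi(g(t))\ne0$.

Thus $z'$ serves $R_t[c,\varphi]$ whenever the arrow serves $t$. The paths $z'$ form an $h_0$-rich set for these requests, which contradicts the halting of $\mathrm{RUN}(c,\varphi_v)$. This proves the claim.

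Take the union, over all $c$, of $S_c$ and of certificates for all $Z_u$ with $u\in\mathcal N_c$. It has at most $nh_0(1+65^nh_0)=h_1$ times, and no given arrow serves it. □

#### 4.1.2 Covering by few balls

The next lemma takes the place of finite dimensionality of $X$.

**Lemma 4.4.** *Suppose that SWEEP$(y,Lr)$ halts with interval $I^0\subseteq I$. Let $Q$ be a set of at most $m_1$ paths on $I$, each staying in $\mathrm{Ball}(y,3r)$ and of length at most $\kappa r/2$. Then there are a set $S\subseteq I^0$ of at most $h_1$ times and at most $B$ balls of radius $\kappa r$ such that every path of $Q$ that serves $S$ stays in one of these balls throughout $I$.*

**Proof.** For each $c$, the set $Q$ has a certificate $S_c$ of at most $h_0$ times for the requests $R_t[c,0]$. Let $S=\bigcup_cS_c$. A path $p\in Q$ that serves $S$ has, for each $c$, a time $t\in S_c$ with
$$p_c(t)\in K_{t,c}\cap\mathrm{Ball}(y_c,Lr).$$
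By the packing bound, each such intersection is covered by $(1+8L/\kappa)^n$ balls of radius $\kappa r/2$. Since $p$ has length at most $\kappa r/2$, its coordinate $p_c$ stays in one of at most $h_0(1+8L/\kappa)^n$ fixed balls of radius $\kappa r$. Taking products over $c$ gives at most $B$ balls in $X$. □

### 4.2 Track

**Lemma 4.5.** *TRACK$(j,y,r)$ is a routine of cost $O(r)$. If it halts in Line 1, it has no witness. Every call TRACK$(j+1,y',\rho)$ that it makes satisfies*
$$\rho\le100\kappa r,\qquad \mathrm{Ball}(y',3\rho)\subseteq\mathrm{Ball}(y,3r).\tag{2}$$

**Proof.** A witness contains a path that serves the first request from within distance $(2+\kappa)r<3r$ of $y$. This gives the second statement.

Next, $|W|\le B$. Otherwise, apply Lemma 4.4 to the union of the witnesses at $B+1$ points of $W$. Each witness contains a path that serves $S$, because $s_j\ge h_1$. These $B+1$ paths are more than $2\kappa r$ apart, so no two of them share a ball of radius $\kappa r$, a contradiction.

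The radii of the calls in one search sum to at most $100\kappa r$, and each update moves $y'$ by at most $2\rho$. Hence $\|y'-y\|\le2r+200\kappa r$, which gives (2). The cost bound follows from Lemma 4.1 by downward induction on $j$.

Finally, only finitely many steps are taken per request. Each call in a search either serves at least one request, or halts in Line 1 and causes $\rho$ to double. The latter can happen only finitely many times in a row. □

#### 4.2.1 Building a chain of witnesses

**Definition 4.6 (chain).** A *chain of length $j$* consists of halted calls TRACK$(i,y^i,r_i)$ for $i\in[j]$, each made by the preceding one, with intervals $I_1\supseteq\dots\supseteq I_j$ and witnesses $P_i$ at points $w^i$. For every $2\le l\le j$ we require:

- **(C1)** The paths of $P_1,\dots,P_{l-1}$ have total length at most $\mu_lr_l$ on $I_l$.
- **(C2)** For each $i<l$, the paths of $P_i$ that are within $r_l/4$ of $w^l$ at the last time of $I_l$ do not form an $\bar s_l$-rich set on $I_i$.

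**Lemma 4.7.** *Every chain of length $j<N$ extends to a chain of length $j+1$.*

**Proof.** Write $r=r_j$ and $\mu=\mu_{j+1}$, and call the paths of $P_1,\dots,P_j$ *known*. By (C1) and Definition 3.7, their total length on $I_j$ is at most $2\mu_jr=2\kappa\mu r$.

The last call of the chain has a witness, so it passed Line 1. The set $P_j$ is also a witness for its interval $I^0$. Hence some $w\in W$ is within $4\kappa r$ of $w^j$, and $P_j$ stays in $\mathrm{Ball}(w,5\kappa r)$ throughout $I_j$. We analyze the search that starts at this $w$.

For $t\in I_j$ and $x\in X$, let $D(t,x)$ be the least $a\ge0$ such that, for some $i\le j$, the set
$$\{p\in P_i:\|p(t)-x\|\le a\}$$
is $\bar s_{j+1}$-rich on $I_i$. It is finite because $s_j\ge\bar s_{j+1}$. It is $1$-Lipschitz in $x$, and between two times it changes by at most the total length of the known paths between them.

When the search is in state $(y',\rho)$ at time $t$, its potential is
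$$\Psi=\max\{\rho,\ 4D(t,y')-\rho\}.$$
Initially $\Psi\le14\kappa r$.

Consider one call of the search, with interval $[t,t']$. Let $\lambda$ be the total length of the known paths on $[t,t']$, and let $\Psi'$ be the potential after the update, at time $t'$. There are four cases.

*Case 1: $\lambda\le\mu\rho$ and the call has no witness.* We claim that $D(t,y')>\rho$. Otherwise, some $Q\subseteq P_i$ is $\bar s_{j+1}$-rich and stays in $\mathrm{Ball}(y',(1+\mu)\rho)$ during $[t,t']$. Then the call passed Line 1, and its sweep halted.

Apply Lemma 4.4 to $Q$. The paths of $Q$ that serve $S$ form a $Bs_{j+1}$-rich set on $[t,t']$. So one of the $B$ balls holds an $s_{j+1}$-rich set. The center of that ball is within $(1+\mu+\kappa)\rho\le2\rho$ of $y'$. This is a witness, a contradiction.

Hence $\Psi=4D(t,y')-\rho$, and
$$\Psi'\le4D(t,y')+4\lambda-2\rho\le\Psi-\rho/2.$$

*Case 2: $\lambda\le\mu\rho$ and Line 8 selects a witness at $w'$ with $D(t',w')\le\rho/4$.* Then $\Psi'=\rho/2\le\Psi-\rho/2$.

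*Case 3: $\lambda\le\mu\rho$ and Line 8 selects a witness at $w'$ with $D(t',w')>\rho/4$.* This call and its witness satisfy (C1) and (C2), so they extend the chain.

*Case 4: $\lambda>\mu\rho$.* The value of $D$ grows by at most $\lambda+2\rho$, and the new radius is $\rho/2$ or $2\rho$. Therefore
$$\Psi'+\rho/2\le\Psi+4\lambda+9\rho\le\Psi+10\lambda/\mu.$$

Suppose that Case 3 never occurs. Then every call satisfies $\Psi'+\rho/2\le\Psi+10\lambda/\mu$. Consecutive intervals share only an endpoint, so the values of $\lambda$ sum to at most $2\kappa\mu r$. Summing over the search and using $\rho\le\Psi$, its final state satisfies
$$\Sigma+\rho\le\Sigma+2\Psi\le28\kappa r+40\kappa r<100\kappa r.$$
But the search ended, so $\Sigma+\rho>100\kappa r$. Hence Case 3 occurs. □

#### 4.2.2 Bound on the length of a chain

**Lemma 4.8.** *There is no chain of length $N$.*

**Proof.** Suppose that there is one. Each of its calls has a witness, so each executed a sweep, and that sweep halted. We will construct an arrow that contradicts Lemma 4.3 at one of the depths.

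**Choosing certificates.** Fix $j\in[N]$. Let $J$ be a subset of the paths of $P_1,\dots,P_{j-1}$, and let $E\subseteq[k]$. Call an arrow $(c,z,g)$ for $(y^j,Lr_j)$, defined on $I_j$, *faithful* to $(J,E)$ if

- $z_e(t)\in(\operatorname{conv}\{p_e(t):p\in J\})^\alpha$ for all $e\in E$ and $t\in I_j$;
- $g=p_c-p'_c$ for two fixed paths $p,p'\in J$.

If all the paths of $J$ serve time $t$ through the same center $e\in E$, then a faithful arrow serves $t$, by convexity.

Choose one faithful arrow for every pair $(J,E)$ that has one. There are at most $2^{Nm+n}\le m_1$ chosen arrows. By Lemma 4.3, there is a list $S_j$ of $h_1$ times of $I_j$, padded with repetitions if necessary, that no chosen arrow serves.

For $i<j$, let $T_{ij}\subseteq I_i$ be a certificate for (C2), of size at most $\bar s_j$. By the definition of $s_i$, there is a path $p^i\in P_i$ that serves $T_{ij}$ and $S_j$ for all $j>i$.

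Since $p^i$ serves $T_{ij}$, it is more than $r_j/4$ away from $w^j$ at the last time of $I_j$. By (C1) and Definition 3.7,
$$\|p^i(t)-p^j(t)\|\ge(1/4-\mu_j-\kappa)r_j\ge r_j/5\qquad(i<j,\ t\in I_j).\tag{3}$$

**Choosing a homogeneous set.** For each entry of $S_j$, record a center through which $p^i$ serves it. This colors the pairs $i<j$ with at most $n^{h_1}$ colors. Let $a_0<a_1<\dots<a_{n+2}$ be a monochromatic set, and let $E$ be the nonempty set of centers that occur in its color.

For each $e\in E$ there is a time $t_e\in S_{a_{n+2}}$ that all of $p^{a_0},\dots,p^{a_{n+1}}$ serve through center $e$. Define
$$x^l=\big(p^{a_l}_e(t_e)\big)_{e\in E}\qquad(1\le l\le n+1).$$
These points lie in $\prod_{e\in E}K_{t_e,e}$, which has dimension at most $n-1$. Hence their $n$ consecutive differences are linearly dependent:
$$\sum_{l=2}^{n+1}\beta_l(x^l-x^{l-1})=0,$$
with coefficients that are not all zero.

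Choose $i$ maximizing $|\beta_i|(\alpha/2)^i$, and normalize so that $\beta_i=1$. Then $|\beta_l|\le(\alpha/2)^{i-l}$ for every $l$. In particular,
$$\sum_{l<i}|\beta_l|\le\alpha,\qquad |\beta_l|\le(2/\alpha)^n\quad(l>i).\tag{4}$$
Rearranging the dependence gives
$$x^{i-1}-\sum_{2\le l<i}\beta_l(x^l-x^{l-1})=x^i+\sum_{l>i}\beta_l(x^l-x^{l-1}).\tag{5}$$

**Constructing the arrow.** Put $j=a_i$ and $J=\{p^{a_0},\dots,p^{a_{i-1}}\}$. Since $i\ge2$, the set $J$ contains $p^{a_0}$ and $p^{a_1}$. For $t\in I_j$, set $z_e(t)=y^j_e$ if $e\notin E$, and
$$z_e(t)=p^{a_{i-1}}_e(t)-\sum_{2\le l<i}\beta_l\big(p^{a_l}_e(t)-p^{a_{l-1}}_e(t)\big)\qquad(e\in E).$$
By (4), $z$ satisfies the first condition of faithfulness. By (C1), its length is at most $2\mu_jr_j\le r_j$.

At time $t_e\in I_j$, the coordinate $z_e$ equals coordinate $e$ of the left side of (5). For $l\ge i$, the path $p^{a_l}$ stays in $\mathrm{Ball}(y^{a_l},3r_{a_l})$ during $I_{a_l}$, which contains $t_e$. By (2), this ball lies in $\mathrm{Ball}(y^j,3r_j)$. So the right side of (5) is within $3r_j+6n(2/\alpha)^nr_j$ of $y^j$ in every coordinate $e\in E$. Adding the length of $z$, we conclude that $z$ stays in $\mathrm{Ball}(y^j,Lr_j)$.

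By (3) and (2), the paths $p^{a_0}$ and $p^{a_1}$ are at least $r_{a_1}/5\ge r_j/(500\kappa)$ apart during $I_j$. Let $c$ be a coordinate that attains their distance at one time of $I_j$, and put $g=p^{a_0}_c-p^{a_1}_c$. Its length on $I_j$ is at most $r_j$, by (C1). Therefore
$$\|g(t)\|\ge\frac{r_j}{500\kappa}-r_j\ge\frac{r_j}{1000\kappa}=\frac{100Lr_j}{\alpha}\qquad(t\in I_j).$$

Thus $(c,z,g)$ is an arrow faithful to $(J,E)$, and so some arrow was chosen for this pair. By monochromaticity, each entry of $S_j$ is served by all the paths of $J$ through one common center of $E$. The chosen arrow therefore serves $S_j$, a contradiction. □

### 4.3 From routines to trackers

**Proof of Theorem 3.6.** Take $h=s_1$ and execute TRACK$(1,y,mr/\mu_1)$. Its cost is $O(r)$ by Lemma 4.5. Suppose that it halts, and that some set of paths as in the theorem is $h$-rich on its interval.

That set has total length at most $mr$. It stays in $\mathrm{Ball}(y,\kappa mr/\mu_1)$, since $\mu_1\le\kappa$. It is therefore a witness at $y$, and we have a chain of length $1$. Lemma 4.7 extends it to length $N$, which contradicts Lemma 4.8. □

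**Proof of Theorem 3.1.** Apply Theorem 3.6 with $n=k(\Delta+1)$ and $m=1$, and let $C$ be its constant. Stay at $y$ until the first request with $y\notin R_t^\varepsilon$. Since expansions contain closures, $r_0=\operatorname{dist}(y,R_t)$ is positive. Now run the routines with radii $r_0,2r_0,4r_0,\dots$ in sequence.

Let $p$ be a path from $y$ that serves all the requests, and let $\Lambda\le\operatorname{move}(p)$ be its length. Then $r_0\le\Lambda$, and $\{p\}$ is $h$-rich on every interval. So a routine of radius at least $\Lambda$ never halts. The radii used sum to at most $4\Lambda$, and the movement of the algorithm is at most $4kC\Lambda$. □

**Proof of Corollary 3.2.** For part 1, note that $F^1=F$ for every flat $F$. For part 2, apply Theorem 3.1 with $\Delta=d$ and expansion $\varepsilon/2$ to the sets $K_t=F_t+\mathrm{Ball}(0,\rho_t)$. Their expansions are $F_t+\mathrm{Ball}(0,(1+\varepsilon)\rho_t)$. □

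### 4.4 k-means and other losses

**Proof of Theorem 3.3.** We simulate a $(C,1)$-tracker, $C\ge1$, with one extra center. The extra center lives in the sequence space $\ell_1$, with unit vectors $e_1,e_2,\dots$, and starts at $0$.

To *feed a set $K$ with penalty $\gamma$* at time $t$ is to give the tracker the request $(K,\dots,K,\{\gamma e_t\})$. We move the extra center only when no other center serves the expanded request, and then only to the requested point. This does not increase the total movement.

Let $a(t)$ be the configuration of the $k$ ordinary centers just before time $t$, and let $V$ be the tracker's total movement. Two facts will be used.

- In a step that feeds $K$, the tracker moves at least the smaller of $\gamma$ and the distance from $K^1$ to the nearest center of $a(t)$.
- An offline solution can serve that step by a round trip of the extra center, at cost $2\gamma$.

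**Case 2.** For a configuration $b$, write $f_t(b)=\min_cf_t(b_c)$. Put
$$\gamma_t=\tfrac12\inf_b\big(\|b-a(t)\|_1+f_t(b)\big).$$
Output a configuration $b(t)$ with $\|b(t)-a(t)\|_1+f_t(b(t))\le3\gamma_t$. If $\gamma_t=0$, then $b(t)=a(t)$ works by continuity, and nothing is fed. Otherwise feed $K_t=\{f_t\le\gamma_t/\Gamma\}$ with penalty $\gamma_t$.

By assumption $f_t\le\gamma_t$ on $K_t^1$. So $K_t^1$ is at distance at least $\gamma_t$ from every center of $a(t)$, and hence $\sum_t\gamma_t\le V$. Our cost is at most $V+6\sum_t\gamma_t\le7V$.

Any path $p$ serves the fed requests if it pays the penalty whenever $f_t(p(t))>\gamma_t/\Gamma$. Therefore $V\le2\Gamma C\cdot\operatorname{cost}(p)$.

**Case 1.** Let $\delta_t$ be the distance from $F_t$ to the nearest center of $a(t)$. Put $\chi_t(u)=\min\{\psi_t(u),u\}$. This function is nondecreasing and satisfies $\chi_t(\theta u)\le\theta^q\chi_t(u)$ for $\theta\ge1$.

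Output $a(t)$ if $\psi_t(\delta_t)\le\delta_t$. Otherwise output $a(t)$ with its nearest center moved onto $F_t$. Our cost is at most
$$V+2\sum_t\chi_t(\delta_t).\tag{6}$$

We feed $F_t$ with penalty $\delta_t$ when a bit $\xi_t$ equals $1$, and we set $\xi_t=0$ if $\delta_t=0$. For any choice of the bits, $\sum_t\xi_t\delta_t\le V$.

Let $p$ be a path from the start, and let $u_t$ be the distance from $F_t$ to its nearest center. By making round trips, $p$ serves the fed requests, so
$$V\le C\Big(\operatorname{move}(p)+2\sum_t\xi_t\min\{\delta_t,u_t\}\Big).$$
Put $\eta=1/(4C)$. Since $\min\{\delta_t,u_t\}\le\eta\delta_t+\delta_t\mathbf 1[u_t>\eta\delta_t]$, we obtain
$$V\le2C\operatorname{move}(p)+4C\sum_t\xi_t\delta_t\mathbf 1[u_t>\eta\delta_t].\tag{7}$$

First consider a randomized run, whose quantities we mark by tildes. It sets $\tilde\xi_t=1$ with conditional probability $\chi_t(\tilde\delta_t)/\tilde\delta_t$. If $u_t>\eta\tilde\delta_t$, then $\chi_t(\tilde\delta_t)\le\eta^{-q}\psi_t(u_t)$. Taking expectations in (7), every fixed path $p$ satisfies
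$$\mathbb E\sum_t\chi_t(\tilde\delta_t)\le\mathbb E\tilde V\le4C\eta^{-q}\operatorname{cost}(p).\tag{8}$$

The distribution of $\tilde\delta_t$ is determined by the first $t$ losses. Our deterministic algorithm sets $\xi_t=1$ exactly when $\delta_t>0$ and $\Pr[\tilde\delta_t>\eta\delta_t]\le\eta/2$. Apply (7) to this run with the random path $\tilde a$ in place of $p$, and take expectations. This gives $V\le2C\,\mathbb E\tilde V+V/2$, so $V\le4C\,\mathbb E\tilde V$.

The terms $\chi_t(\delta_t)$ with $\xi_t=1$ sum to at most $V$. If $\xi_t=0$ and $\delta_t>0$, then $\tilde\delta_t>\eta\delta_t$ with probability greater than $\eta/2$, and so
$$\chi_t(\delta_t)\le2\eta^{-q-1}\,\mathbb E\chi_t(\tilde\delta_t).$$
Hence (6) is at most $(12C+4\eta^{-q-1})\,\mathbb E\tilde V$, and (8) completes the proof. □
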